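# On the recovery of ground-up losses from left-truncated Erlang mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Erlang mixture fitted to claims above a deductible $l$ also describes the unreported losses below $l$. We determine how far this extrapolation can be trusted when the order and the shapes are unrestricted. Assume that the common scale is at least $\theta$ and that at least a fixed fraction of the losses exceed $l$. For a lower deductible $d$ and $n$ reported claims, put $r=\pi(\sqrt l-\sqrt d)/\sqrt{\theta\log n}$. The ratio of the claim frequencies at $d$ and $l$ can be estimated uniformly consistently if $\limsup r<1$, and cannot if $\liminf r>1$. For the whole ground-up distribution ($d=0$), with $r\le1$ and $l/\theta$ bounded away from zero, the minimax risk is $n^{-(\arccos r-r\sqrt{1-r^2})/\pi}$ up to a factor of order $(\log n)^3$. For fixed $d$, $l$ and $\theta$ we find the exact order of the minimax risk of the ratio. We also obtain the corresponding threshold and exponent for left-truncated normal location mixtures.

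**Keywords:** Erlang mixture; Insurance loss modeling; Left truncation; Minimax risk; Analytic continuation

## 1. Introduction

An Erlang mixture with common scale $\theta>0$ has density

$$h(x)=\sum_{k\ge1}\alpha_k\,g(x;k,\theta),\qquad g(x;k,\theta)=\frac{x^{k-1}e^{-x/\theta}}{\theta^k(k-1)!},\quad x>0,\tag{1.1}$$

where the weights $\alpha_k\ge0$ sum to one. We write $H$ for its distribution function and $\overline H=1-H$. As the scale varies, these mixtures are weakly dense among the distributions on the positive half-line (Tijms, 1994). They are a standard model for insurance losses (Lee and Lin, 2010).

A loss is usually recorded only if it exceeds a deductible $l$. Verbelen et al. (2015) and Yin and Lin (2016) therefore fit the truncated mixture, whose weights are those of (1.1) multiplied by the components' probabilities of exceeding $l$, and renormalized. For a fixed finite mixture, Yin et al. (2019) prove consistency of penalized likelihood estimators of the weights, the scale and the order. Undoing the reweighting then gives the ground-up distribution $H$. This step is needed to count unreported losses or to price a lower deductible.

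In applications, however, the order and the shapes are chosen from the data, and the model is used for its flexibility. Consistency at one finite mixture does not show that the fit is reliable below $l$ across such a class. For an arbitrary distribution, the losses below $l$ are not even identifiable.

In this paper we show that Erlang mixtures can be extrapolated down to a sharp horizon. Suppose that the scale is at least $\theta$ and that $\overline H(l)$ is bounded away from zero. Then $n$ reported claims determine $\overline H(d)/\overline H(l)$, uniformly over the model, as far as

$$\sqrt d\approx\sqrt l-\frac{\sqrt{\theta\log n}}{\pi},\tag{1.2}$$

and no further. Thus, as $l/\theta\to\infty$, recovery of the ground-up distribution takes $\exp\{(\pi^2+o(1))\,l/\theta\}$ claims. The obvious obstruction, that the component of shape one has mass only $e^{-l/\theta}$ above $l$, would suggest the constant $2$ in place of $\pi^2$.

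We also find the minimax risk within a factor of order $(\log n)^3$ whenever $(\sqrt l-\sqrt d)/\sqrt\theta$ is bounded away from zero, and within a constant factor when $d$, $l$ and $\theta$ are fixed. The first of these rates is attained in probability without knowledge of the scale.

We know of no earlier minimax result for this problem. Recovery from truncated samples has been studied for a normal distribution by Daskalakis et al. (2018), and for smooth log-densities by Daskalakis et al. (2021). The closest statistical phenomenon is the logarithmic prediction horizon for unseen species (Orlitsky et al., 2016). We follow Donoho and Liu (1991) in studying a modulus of continuity, and Polyanskiy et al. (2017) and Polyanskiy and Wu (2019) in bounding it by complex analysis of three-lines type. Stability of analytic continuation for other function classes is treated by Demanet and Townsend (2019), Batenkov et al. (2019) and Trefethen (2020). Our new tools are an explicit map of a strip that matches the growth of Erlang mixtures exactly, and a contour integral that nearly attains the resulting bound.

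Section 2 defines the problem, the rate and the estimators. Section 3 contains the results and their proofs.

## 2. The extrapolation problem

Fix $p\in(0,1)$. Let $\mathcal E(\theta)$ be the set of finite or countable mixtures (1.1) with $\overline H(l)\ge p$. The last condition is void if $p\le e^{-l/\theta}$. Expanding $e^{x/\theta-x/\theta'}$ in powers of $x$ gives the known inclusion

$$\mathcal E(\theta')\subset\mathcal E(\theta),\qquad\theta'\ge\theta\tag{2.1}$$

(see Willmot and Woo, 2007). So $\theta$ is only a lower bound on the scale. Put

$$R_H(x)=\overline H(x)/\overline H(l),\qquad x\ge0.$$

We observe independent claims $X_1,\dots,X_n$, $n\ge2$, whose survival function on $[l,\infty)$ is $R_H$. For $0\le d<l$, the number $R_H(d)$ is the factor by which the claim frequency grows when the deductible is lowered to $d$. Its minimax risk is

$$M_n=\inf_{T_n}\ \sup_{H\in\mathcal E(\theta)}E_H|T_n-R_H(d)|,$$

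where the infimum is over all estimators. The parameters $d$, $l$ and $\theta$ may depend on $n$.

To define the rate, let $\Lambda=\log n$ and

$$b_*=\Big(\sqrt{l/\theta}-\sqrt\Lambda/\pi\Big)_+,\qquad \sqrt{l_*}=\sqrt{l/\theta}-b_*,\qquad \sqrt{d_*}=\big(\sqrt{d/\theta}-b_*\big)_+ .$$

When $l/\theta\le\Lambda/\pi^2$, these are simply $l_*=l/\theta$ and $d_*=d/\theta$. Set

$$\rho_n=\min_{0<t\le1/2}\exp\Big\{\pi l_*\cot\pi t-\frac{d_*}{t}+\Big(t-\frac12\Big)\Lambda\Big\},\qquad r=\frac{\pi(\sqrt l-\sqrt d)}{\sqrt{\theta\Lambda}}.\tag{2.2}$$

If $d=0$, the minimizer satisfies $\sin\pi t=\min(r,1)$, and

$$\rho_n=n^{-\kappa(\min(r,1))},\qquad \kappa(r)=\frac{\arccos r-r\sqrt{1-r^2}}{\pi}.\tag{2.3}$$

The exponent decreases strictly from $\kappa(0)=1/2$ to $\kappa(1)=0$.

Let $R_n$ be the empirical survival function and $\|f\|=\sup_{x\ge l}|f(x)|$. By Massart (1990),

$$P\big(\sqrt n\,\|R_n-R_H\|>u\big)\le2e^{-2u^2},\qquad u>0.\tag{2.4}$$

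Let $\widehat H\in\mathcal E(\theta)$ minimize $\|R_{\widehat H}-R_n\|$ to within $n^{-1/2}$. This is a minimum distance estimator in the manner of Deely and Kruse (1968). In the variables $\alpha_k/\overline H(l)$, the minimization is a linear program.

For unknown scale, fix $u>0$ and define

$$\mathcal C(\theta')=\{H'\in\mathcal E(\theta'):\sqrt n\,\|R_{H'}-R_n\|\le u\},\qquad \widetilde R(x)=\sup_{\theta':\,\mathcal C(\theta')\ne\emptyset}\ \inf_{H'\in\mathcal C(\theta')}R_{H'}(x),$$

with $\widetilde R=1$ if all these sets are empty. By (2.1), this estimator uses the largest scales compatible with the data. The idea is the neighborhood procedure of Donoho (1988), used for normal mixtures by Kim and Sen (2026).

## 3. Main results and proofs

**Theorem 1.** (i) *For all $0\le d<l$ and $H\in\mathcal E(\theta)$,*

$$E_H\sup_{x\ge d}|R_{\widehat H}(x)-R_H(x)|\le(4+1/p)\,\rho_n .$$

(ii) *For each $\delta>0$ there are $c>0$ and $n_0$, depending only on $p$ and $\delta$, such that*

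$$M_n\ge c\,\rho_n/(\log n)^3$$

*whenever $n\ge n_0$ and $\sqrt l-\sqrt d\ge\delta\sqrt\theta$.*

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$, depending only on $p$ and $\varepsilon$, such that for $n\ge n_0$,*

$$M_n\le(4+1/p)\,n^{-c}\ \text{ if } r\le1-\varepsilon,\qquad M_n\ge c\ \text{ if } r\ge1+\varepsilon .$$

**Theorem 3.** *For fixed $p$, $\theta$ and $0\le d<l$, as $n\to\infty$,*

$$M_n\asymp\frac{\exp\{2\sqrt{(l-d)(\log n)/\theta}\}}{\sqrt{n\log n}}.$$

**Theorem 4.** *Let $H\in\mathcal E(\theta)$ and $0\le d<l$. With probability at least $1-2e^{-2u^2}$,*

$$\sup_{x\ge d}|\widetilde R(x)-R_H(x)|\le(1/p+2u)\,\rho_n,$$

*and every $H'\in\mathcal E(\theta)$ satisfies*

$$\sup_{x\ge d}|R_{H'}(x)-R_H(x)|\le\big(1/p+u+\sqrt n\,\|R_{H'}-R_n\|\big)\rho_n .$$

The last inequality is a computable error bound for any fit in $\mathcal E(\theta)$, including one obtained by penalized likelihood.

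The case $d=0$ covers the ground-up distribution. Since $\overline H=R_H/R_H(0)$, we have $\sup_{x\ge0}|\widehat H-H|\le2\sup_{x\ge0}|R_{\widehat H}-R_H|$. Also, $\overline H(l)=1/R_H(0)$ is a bi-Lipschitz function of $R_H(0)\in[1,1/p]$. Hence Theorems 1 and 2 hold, with other constants and the rate (2.3), for estimating $H$ in supremum norm. Theorems 1–3 hold likewise for the unreported fraction $H(l)$.

In the proofs we rescale so that $\theta=1$ and write $g_k=g(\cdot\,;k,1)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 3.1. An extrapolation inequality

For parameters $0<l\le\Lambda/\pi^2$, define

$$\Phi_x(t)=\pi l\cot\pi t-\frac xt+\Big(t-\frac12\Big)\Lambda,\qquad \chi(t)=\pi t\cot\pi t,$$

$$z(t)=l\Big(\frac{\pi t}{\sin\pi t}\Big)^2-\Lambda t^2=l\chi(t)^2-(\Lambda-\pi^2l)t^2 .\tag{3.1}$$

On $[0,1/2]$, $\chi$ decreases from $1$ to $0$, and $z$ decreases strictly from $l$ to a nonpositive value. So for $0\le x<l$ there is a unique $a=a(x)\in(0,1/2]$ with $z(a)=x$, and it decreases in $x$. Since $\Phi_x'(t)=(x-z(t))/t^2$, the point $a$ minimizes $\Phi_x$ on $(0,1/2]$. We call it the saddle point.

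**Lemma 1.** *Let $Q=\pi l\cot\pi a-x/a$, so that $\Phi_x(a)=Q+\Lambda a-\Lambda/2$. Then*

$$\Lambda a^2/3\le l-x\le\Lambda a^2,\qquad \Lambda a\chi(a)/3\le Q\le\Lambda a,\tag{3.2}$$

$$\operatorname{Re}\Phi_x(a+ia\xi)\le\Phi_x(a)-\frac{Q\xi^2}{1+\xi^2},\qquad\xi\in\mathbb R.\tag{3.3}$$

**Proof.** With $\chi=\chi(a)$, (3.1) gives

$$l-x=l(1-\chi^2)+(\Lambda-\pi^2l)a^2,\qquad aQ=l\chi(1-\chi)+(\Lambda-\pi^2l)a^2.\tag{3.4}$$

Now (3.2) follows from $\pi^2a^2/3\le1-\chi\le1-\chi^2\le\pi^2a^2$. For (3.3), use

$$\operatorname{Re}\cot\pi(a+iy)=\frac{\cot\pi a}{1+\sinh^2\pi y/\sin^2\pi a}\le\frac{\cot\pi a}{1+y^2/a^2}\tag{3.5}$$

and $\operatorname{Re}\{x/(a+iy)\}=(x/a)/(1+y^2/a^2)$. $\square$

**Lemma 2.** *Let $0\le d<l$ be arbitrary. Suppose that $v$ is entire, that $|v(z)|\le e^{|z|-\operatorname{Re}z}$ on $\mathbb C$, and that $|v|\le e^{-\Lambda/2}$ on $[l,\infty)$. Then $|v(x)|\le\rho_n$ for all $x\ge d$.*

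**Proof.** The rate $\rho_n$ is nonincreasing in $d$, and is at least $e^{-\Lambda/2}$ by Lemma 1. So it suffices to treat $x=d$.

First let $l\le\Lambda/\pi^2$. On the strip $0\le\operatorname{Re}t\le1/2$ put

$$U(t)=\pi l\cot\pi t-\frac{z(t)}t+\Big(t-\frac12\Big)\Lambda,\qquad G(t)=v(z(t))\,e^{-U(t)}.\tag{3.6}$$

The poles at $t=0$ cancel because $z(0)=l$. Thus $G$ is analytic on the closed strip, and $|G(t)|\le\exp\{C(1+|t|^2)\}$.

On the left edge $t=iy$,

$$z(t)=l(\pi y\coth\pi y)^2+(\Lambda-\pi^2l)y^2\ge l,\qquad\operatorname{Re}U(t)=-\Lambda/2.\tag{3.7}$$

On the right edge $t=\frac12+iy$, the cotangent is purely imaginary and $z(t)=-Dt^2$, where $D=\Lambda-\pi^2l/\cosh^2\pi y\ge0$. Therefore

$$|z(t)|-\operatorname{Re}z(t)=D\big(|t|^2+\operatorname{Re}t^2\big)=D/2=\operatorname{Re}U(t).$$

So $|G|\le1$ on both edges, and hence on the strip by the Phragmén–Lindelöf theorem. At $t=a(d)$ this gives $|v(d)|\le e^{\Phi_d(a)}=\rho_n$.

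Now let $l>\Lambda/\pi^2$. Define $z$ and $U$ with $l_*=\Lambda/\pi^2$ in place of $l$, so that $z=l_*\chi^2$. Use $G=v(Z)e^{-U}$, where $Z=(b_*+\sqrt{l_*}\,\chi)^2$. On the left edge $Z\ge l$. The identity

$$|w^2|-\operatorname{Re}w^2=2(\operatorname{Im}w)^2\tag{3.8}$$

shows that $|Z|-\operatorname{Re}Z=|z|-\operatorname{Re}z$. Again $|G|\le1$. If $\sqrt d\ge b_*$, evaluate $G$ at $a(d_*)$. Otherwise $\rho_n=1$, and the growth condition gives the claim. $\square$

**Proof of Theorem 1(i), Theorem 4 and the upper bound in Theorem 2.** We have

$$R_H(z)=e^{-z}\sum_{j\ge0}\frac{\sum_{k>j}\alpha_k}{\overline H(l)}\,\frac{z^j}{j!},$$

with coefficients in $[0,1/p]$. Hence $|R_H(z)-R_{H'}(z)|\le p^{-1}e^{|z|-\operatorname{Re}z}$ for $H,H'\in\mathcal E(1)$. Lemma 2 yields

$$\sup_{x\ge d}|R_{H'}(x)-R_H(x)|\le\big(1/p+\sqrt n\,\|R_{H'}-R_H\|\big)\rho_n.\tag{3.9}$$

By (2.4), $E\sqrt n\|R_{\widehat H}-R_H\|\le1+2\sqrt{\pi/2}<4$. This proves Theorem 1(i).

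On the event $\sqrt n\|R_n-R_H\|\le u$, the second inequality of Theorem 4 follows from (3.9). On the same event $H\in\mathcal C(1)$, and by (2.1), $\widetilde R(x)$ lies between the infimum and the supremum of $R_{H'}(x)$ over $\mathcal C(1)$. This gives the first inequality.

Finally let $r\le1-\varepsilon$, so that $\sqrt{l_*}-\sqrt{d_*}\le(1-\varepsilon)\sqrt\Lambda/\pi$. If $\sqrt{d_*}\ge\varepsilon\sqrt\Lambda/(2\pi)$, the choice $t=1/2$ in (2.2) gives $\rho_n\le n^{-\varepsilon^2/(2\pi^2)}$. Otherwise $\pi\sqrt{l_*/\Lambda}\le1-\varepsilon/2$, and dropping the term $-d_*/t$ gives $\rho_n\le n^{-\kappa(1-\varepsilon/2)}$. $\square$

**Proof of the upper bound in Theorem 3.** Let $\Lambda\ge2\pi^2l$. We claim that every signed mixture $\varphi=\sum c_kg_k$ with $\sum|c_k|<\infty$ satisfies

$$\Big|\int_d^l\varphi\Big|\le L\Big(\sum|c_k|+\sqrt n\,\|\varphi\|_{L^2(l,\infty)}\Big),\qquad L=\frac{Ce^{2\sqrt{(l-d)\Lambda}}}{\sqrt{n\Lambda}},\tag{3.10}$$

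where $C$ depends only on $l$.

Normalize the bracket to one and define $G$ by (3.6) with $v=\varphi$. As before, $|G|\le1$ on the right edge. Also $|G|\le\sqrt n$ on the left edge, so $G$ is bounded. By (3.7), $z(iy)$ is even in $y$, with derivative at least $\Lambda y$ for $y>0$. Therefore

$$\int_{\mathbb R}|G(iy)|^2\Lambda|y|\,dy\le2.$$

Let $d\le x<l$ and $a=a(x)$. The harmonic measure at $a$ has density $P(y)=\operatorname{Re}\cot\pi(a+iy)$ on the left edge. By (3.5), $P(y)\le a/\{\pi(a^2+y^2)\}$. Subharmonicity and the inequality $\log u\le u$ give

$$2\log|G(a)|\le\int P\log\frac{|G(iy)|^2\Lambda|y|}{P}\,dy+\int P\log\frac{P}{\Lambda|y|}\,dy\le C+\log^+\frac1{\Lambda a^2}.$$

So $|G(a)|\le C(l-x)^{-1/2}$ by (3.2). Since $\pi\cot\pi t\le1/t$, evaluating $\Phi_x$ at $t=\sqrt{(l-x)/\Lambda}$ shows that $\Phi_x(a)\le2\sqrt{(l-x)\Lambda}-\Lambda/2$. Hence

$$|\varphi(x)|\le Cn^{-1/2}(l-x)^{-1/2}e^{2\sqrt{(l-x)\Lambda}},$$

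and integration proves (3.10).

By the Hahn–Banach theorem in $\ell^1\oplus L^2(l,\infty)$, there are numbers $|e_k|\le L$ and a function $\psi$ with $\|\psi\|_{L^2}\le L$ such that

$$\int_d^l\varphi=\sum e_kc_k+\sqrt n\int_l^\infty\psi\varphi$$

for all such $\varphi$. Take $\varphi=h/\overline H(l)$, for which $\sum|c_k|\le1/p$ and $0\le\varphi\le1/p$. The estimator $1+n^{-1/2}\sum_i\psi(X_i)$ of $R_H(d)$ then has absolute bias at most $L/p$ and variance at most $L^2/p$. $\square$

### 3.2. Lower bounds

We first turn an entire function into two mixtures that are hard to distinguish.

**Lemma 3.** *Let $\sqrt l\ge\delta$, $0\le b\le\sqrt d$ and $0<\eta\le1$. Let $V\not\equiv0$ be even and entire, real on $\mathbb R$, with $V(+\infty)=0$ and*

$$|V'(w)|\le A\exp\{2(\operatorname{Im}w)^2-\eta|w|^2\},\qquad w\in\mathbb C.\tag{3.11}$$

*Put $J^2=\int_{\sqrt l-b}^\infty V'(w)^2(1+w^2)\,dw$. Then, with $c$ depending only on $p$ and $\delta$,*

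$$M_n\ge c\,\frac{V(\sqrt d-b)+V(\sqrt d+b)-9J}{A/\eta+\sqrt n\,J}.$$

**Proof.** The formula $S(w^2)=V(w-b)+V(w+b)$ defines an entire function $S$. Let $\varphi=-S'$. Expanding $e^z\varphi(z)$ in a power series gives $\varphi=\sum_{k\ge1}c_kg_k$ with real $c_k$.

Let $m_\eta(u)$ be the mean of $e^{-\eta|w-b|^2}$ over the circle $|w|^2=u$. Cauchy's formula on $|z|=k$, together with (3.8) and $k!\,k^{-k}e^k\le e\sqrt k$, gives $|c_k|\le eA\,m_\eta(k)$. For $u\in[k-1,k]$ we have $|\sqrt u-\sqrt k|\le1$, and so $m_\eta(k)\le e\,m_{\eta/2}(u)$. In polar coordinates, $\int_0^\infty m_{\eta/2}(u)\,du=2/\eta$. Consequently

$$\sum|c_k|\le2e^2A/\eta.\tag{3.12}$$

Let $q=\sum q_kg_k$ be the mixture with weights proportional to $k^{-1/2}\{1+(\sqrt k-\sqrt l)^2\}^{-1}$. The sum of these numbers is bounded uniformly in $l$. We have $q(x)=Eq_{N+1}$, where $N$ is Poisson with mean $x$. Since $E(\sqrt N-\sqrt x)^2\le1$, the event $|\sqrt{N+1}-\sqrt x|\le3$ has probability at least $3/4$. Thus

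$$q(w^2)\ge\frac{c}{(1+w)\{1+(w-\sqrt l)^2\}},\qquad w>0.$$

The substitution $x=w^2$ now gives $\int_l^\infty\varphi^2/q\le CJ^2$, with $C$ depending on $\delta$. By Cauchy–Schwarz, $|S(l)|\le3J$.

Put $\nu=(1-p)/6$ and choose $k_0$ with $\int_l^\infty g_{k_0}\ge(1+p)/2$. Define

$$h_0=g_{k_0}+\nu q+\mu\sum|c_k|g_k,\qquad h_1=h_0+\mu\varphi,\qquad \mu=\frac{c_0}{A/\eta+\sqrt nJ}.$$

For small $c_0$, (3.12) gives $\mu\sum|c_k|\le\nu$. Then both functions have nonnegative coefficients, total mass at most $1+3\nu\le3/2$, and mass at least $(1+p)/2$ above $l$. After normalization they define $H_0,H_1\in\mathcal E(1)$. Moreover $R_{H_0}(d)\le3$, so

$$|R_{H_1}(d)-R_{H_0}(d)|=\frac{\mu\,|S(d)-R_{H_0}(d)S(l)|}{\int_l^\infty h_1}\ge\frac23\,\mu\,\{S(d)-9J\}.$$

The truncated densities $f_0,f_1$ satisfy

$$\int(\sqrt{f_1}-\sqrt{f_0})^2\le8\int_l^\infty(\sqrt{h_1}-\sqrt{h_0})^2\le\frac{8\mu^2}{\nu}\int_l^\infty\frac{\varphi^2}{q}\le\frac1{4n}$$

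for small $c_0$. The laws of the two samples are therefore within $1/2$ in total variation. Le Cam's two-point argument gives $M_n\ge|R_{H_1}(d)-R_{H_0}(d)|/4$. $\square$

The series defining $h_0$ and $h_1$ can be cut off far enough out to preserve these estimates up to constants. So our lower bounds also hold over finite mixtures of unrestricted order.

Next we construct a function that nearly attains the bound of Lemma 2. For parameters $0<l\le\Lambda/\pi^2$ with $\Lambda\ge1$, put $\tau=\Lambda^{-1/2}$ and $W(t)=\tau^4t/(\tau+t)^5$. For $0<s\le1/2$ define

$$v(z)=\frac1{2\pi}\int_{\mathbb R}e^{\Phi_z(s+iy)}W(s+iy)\,dy.\tag{3.13}$$

Let $I(z,s)$ be the same expression with the integrand replaced by its modulus. By Cauchy's theorem, $v$ does not depend on $s$. It is entire, and real on $\mathbb R$.

**Lemma 4.** *The following hold with absolute constants $c$, $C$ and $K$.*

(a) *For all $z$, $|v(z)|+|v'(z)|\le(1+1/s)\,I(0,s)\,e^{(|z|-\operatorname{Re}z)/(2s)}$. Also $I(0,1/2)\le C\Lambda^{-2}$.*

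(b) $\displaystyle\int_l^\infty\{v(x)^2+v'(x)^2\}\{1+(x-l)^2\}\,dx\le C\Lambda^{-1/2}e^{-\Lambda}$.

(c) *If $x\ge l$, or if $0\le x<l$ and $a(x)<\Lambda^{-3/4}$, then $|v(x)|\le C\exp(2\Lambda^{1/4}-\Lambda/2)$.*

(d) *If $0\le x<l$, and $a=a(x)$ satisfies $a\ge\Lambda^{-3/4}$ and $\Lambda\chi(a)^3\ge K$, then*

$$v(x)\ge c\,I(x,a),\qquad v(x)\ge c\,e^{\Phi_x(a)}W(a)\sqrt{a/\Lambda}.$$

**Proof.** (a) If $\operatorname{Re}t=s$, then $1/t$ lies on the circle with center and radius $1/(2s)$. So $\operatorname{Re}(-z/t)\le(|z|-\operatorname{Re}z)/(2s)$ and $|1/t|\le1/s$. On the line $\operatorname{Re}t=1/2$ we have $|e^{\Phi_0(t)}|=1$ and $|W(t)|\le\tau^4|t|^{-4}$.

(b) Write

$$\Phi_x(t)=\frac{l-x}{t}+l\zeta(t)+\Big(t-\frac12\Big)\Lambda,\qquad \zeta(t)=\pi\cot\pi t-\frac1t.\tag{3.14}$$

The function $\zeta$ and each of its derivatives are bounded on the closed strip, and $\zeta$ is imaginary on the imaginary axis. For $x\ge l$, dominated convergence lets us send $s$ to zero in the integrals for $v$ and $v'$. Substituting $1/t=i\omega$ gives, for $j=0,1$,

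$$v^{(j)}(x)=\frac{(-i)^je^{-\Lambda/2}}{2\pi}\int_{\mathbb R}e^{-i\omega(x-l)}F_j(\omega)\,d\omega,\qquad F_j(\omega)=\frac{\tau^{2-j}(\tau\omega)^{2+j}}{(1+i\tau\omega)^5}\,e^{i\vartheta(\omega)}.$$

Here $i\vartheta=l\zeta(t)+\Lambda t$, so $\vartheta$ is real and $|\vartheta'(\omega)|\le C\Lambda/\omega^2=C(\tau\omega)^{-2}$. It follows that $F_j$ is Lipschitz and

$$|F_j|+|F_j'|\le C\tau(1+\tau|\omega|)^{-2}.$$

Plancherel's identity proves (b).

(c) For $x\ge l$, the last bound gives $|v(x)|\le Ce^{-\Lambda/2}$. For $x<l$, take $s=a$. By Lemma 1,

$$|v(x)|\le e^{2\Lambda a-\Lambda/2}\int|W(a+iy)|\,dy\le Ce^{2\Lambda a-\Lambda/2}.$$

(d) We apply Laplace's method uniformly. Taking $s=a$ gives

$$v(x)=\frac{a}{2\pi}e^{\Phi_x(a)}W(a)\int_{\mathbb R}\Psi(\xi)\,d\xi,\qquad \Psi(\xi)=e^{\Phi_x(a+ia\xi)-\Phi_x(a)}\,\frac{W(a+ia\xi)}{W(a)}.$$

Put $N=\Lambda a$ and $\chi=\chi(a)$. By (3.14) and (3.2), $|\Phi_x'''|\le C\Lambda/a^2$ on the line of integration. Hence

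$$\Phi_x(a+ia\xi)-\Phi_x(a)=-B\xi^2+O(N|\xi|^3),\qquad B=-\tfrac12z'(a)=l\chi|\chi'(a)|+(\Lambda-\pi^2l)a.$$

We have $B\ge Q$ by (3.3), and $B\le CQ$ by (3.4) and $|\chi'(a)|\le Ca$.

The hypotheses imply $\Lambda\ge K$ and $N\ge\Lambda^{1/4}$. Considering $a\ge1/4$ and $a<1/4$ separately, we get $N\chi^3\ge\min\{K/4,(\pi/4)^3K^{1/4}\}$. So by (3.2), $NQ^{-3/2}\to0$ uniformly as $K\to\infty$, and $Q\ge\Lambda^{1/6}/3$ for large $K$.

For $|\xi|\le1$, the ratio of the $W$'s is $1+O(|\xi|)$, and $|\Psi(\xi)|\le\sqrt2e^{-Q\xi^2/2}$. Also, by (3.3),

$$\int_{|\xi|>1}|\Psi|\le Ce^{-Q/2}(1+\tau/a)^2\le Ce^{-Q/2}\Lambda^{1/2}=o(Q^{-1/2}).$$

Substituting $\xi=u/\sqrt Q$, we obtain, uniformly as $K\to\infty$,

$$\sqrt Q\int\Psi=\sqrt{\pi Q/B}+o(1),\qquad\sqrt Q\int|\Psi|\le C.$$

Fix $K$ large. Both claims follow, since $Q\le\Lambda a$. $\square$

We now combine the two lemmas. Return to $\Lambda=\log n$ and the actual deductibles $d<l$. Let $v$ be the function (3.13) built from auxiliary parameters $(l_1,\Lambda_1)$. Choose $s\in[1/4,1/2]$, $\eta\in(0,1)$ and $b\in[0,\sqrt d]$, and put

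$$\gamma=2s(1-\eta),\qquad d_1=\gamma(\sqrt d-b)^2,\qquad V(w)=v(\gamma w^2)\,e^{-\eta w^2}.$$

Suppose that

$$\gamma\ge\tfrac12,\qquad\gamma(\sqrt l-b)^2\ge l_1,\qquad\text{Lemma 4(d) applies at }x=d_1.\tag{3.15}$$

By Lemma 4(a) and (3.8), condition (3.11) holds with $\eta/2$ in place of $\eta$ and $A=CI(0,s)\eta^{-1/2}$. By Lemma 4(b),

$$J^2\le C\int_{l_1}^\infty(v^2+v'^2)(1+x)^{3/2}\,dx\le C(1+l_1)^{3/2}\Lambda_1^{-1/2}e^{-\Lambda_1}.$$

Since $\chi(a(x))$ increases with $x$, either (c) or (d) of Lemma 4 applies at every $x\ge d_1$. Thus $V(\sqrt d+b)\ge-C\exp(2\Lambda_1^{1/4}-\Lambda_1/2)$. Lemma 3 gives

$$M_n\ge c\,\frac{v(d_1)e^{-\eta d_1/\gamma}-C\exp(2\Lambda_1^{1/4}-\Lambda_1/2)}{I(0,s)\,\eta^{-3/2}+(1+l_1)^{3/4}\Lambda_1^{-1/4}e^{(\Lambda-\Lambda_1)/2}}.\tag{3.16}$$

**Proof of Theorem 1(ii).** Take $s=1/2$, $\eta=1/\Lambda$, $b=\min(b_*,\sqrt d)$ and $l_1=(1-\eta)l_*$. Then $d_1=(1-\eta)d_*$. For large $n$ the first two conditions of (3.15) hold, and $l_*-d_*\ge\delta^2$.

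Let $\Lambda_1\ge\Lambda$ be the smallest number for which the saddle point $a$ of $(d_1,l_1,\Lambda_1)$ satisfies $\Lambda_1\chi(a)^3\ge K$. It exists because $a$ is continuous in $\Lambda_1$ and tends to zero by (3.2). We claim that for large $n$,

$$\Lambda_1\le2\Lambda,\qquad(\tfrac12-a)(\Lambda_1-\Lambda)\le2K.\tag{3.17}$$

Only the case $\Lambda_1>\Lambda$ needs proof. Then $\chi=\chi(a)$ satisfies $\chi^3=K/\Lambda_1\le K/\Lambda$. Hence $a\ge1/4$ and $\frac12-a\le\chi$. Since $z(a)=d_1\ge0$, (3.1) gives

$$\Lambda_1-\Lambda\le\Lambda_1-\pi^2l_1\le l_1\chi^2/a^2\le2\Lambda\chi^2,$$

which proves (3.17).

By (3.2), $a\ge c\Lambda^{-1/2}$. So the third condition of (3.15) holds, and $W(a)\ge c\Lambda^{-2}a^{-4}$. The exponent in (2.2) at $t=a$ exceeds $\Phi_{d_1}(a)$, computed with $(l_1,\Lambda_1)$, by

$$\frac{\eta Q}{1-\eta}+\Big(\frac12-a\Big)(\Lambda_1-\Lambda)\le C.$$

Therefore $e^{\Phi_{d_1}(a)}\ge c\rho_n$, and Lemma 4(d) gives $v(d_1)\ge c\rho_n\Lambda^{-5/2}a^{-7/2}$.

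By Lemma 1, $\rho_n\ge\exp(\delta\sqrt\Lambda-\Lambda/2)$, so the subtracted term in (3.16) is negligible. Further, $\eta d_1/\gamma\le1$, and the denominator is at most $C(1+l_*)^{3/4}\Lambda^{-1/4}$ by Lemma 4(a). Hence

$$M_n\ge c\,\rho_n\,\Lambda^{-9/4}\,a^{-7/2}\,(1+l_*)^{-3/4}.\tag{3.18}$$

Since $a\le1/2$ and $l_*\le\Lambda$, the right side is at least $c\rho_n\Lambda^{-3}$. $\square$

**Proof of the lower bound in Theorem 3.** For large $n$ we have $l_*=l$ and $d_*=d$. In (3.18), $a\le C\Lambda^{-1/2}$ by (3.2), so $M_n\ge c\rho_n\Lambda^{-1/2}$. By (3.14) and the inequality of arithmetic and geometric means,

$$\log\rho_n\ge2\sqrt{(l-d)\Lambda}-\Lambda/2-Cl.\qquad\square$$

**Proof of the lower bound in Theorem 2.** Choose $s\in(1/4,1/2)$ close to $1/2$ and $\eta>0$ small, depending only on $\varepsilon$, so that

$$\gamma(1+\varepsilon)\ge1,\qquad(1+\varepsilon)\{\tfrac12-\kappa(\sin\pi s)\}>\tfrac12.\tag{3.19}$$

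Take $b=\sqrt d$, $\Lambda_1=(1+\varepsilon)\Lambda$ and $l_1=\Lambda_1\sin^2(\pi s)/\pi^2$. Then $d_1=0$, and its saddle point is $s$. Since $r\ge1+\varepsilon$,

$$\gamma(\sqrt l-b)^2\ge\gamma(1+\varepsilon)^2\Lambda/\pi^2\ge l_1.$$

For large $n$, (3.15) therefore holds, and $l\ge1$. Lemma 4(d) gives

$$I(0,s)\le Cv(0),\qquad v(0)\ge c\,\Lambda^{-5/2}e^{-\kappa(\sin\pi s)\Lambda_1}.$$

By (3.19), the second terms in the numerator and the denominator of (3.16) are both $o(v(0))$. Hence $M_n\ge c\eta^{3/2}$. $\square$

### 3.3. Normal location mixtures

In the variable $w=\sqrt{x/\theta}$, the growth bound for Erlang mixtures is that of normal mixtures with variance $1/4$. The proofs therefore carry over.

**Theorem 5.** *Replace $\mathcal E(\theta)$ by the class of all normal location mixtures with component variance $\sigma^2$ and $\overline H(l)\ge p$. For real $d<l$ put*

$$r=\frac{\pi(l-d)}{2\sigma\sqrt\Lambda},\qquad l_*=\frac{\Lambda}{\pi^2},\qquad d_*=l_*\{(1-r)_+\}^2,$$

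*and define $\rho_n$ by (2.2). Then Theorems 1 and 2 hold, with $4+2/p$ in place of $4+1/p$ and with the condition $l-d\ge2\delta\sigma$ in Theorem 1(ii). In particular, the horizon lies at distance $(2\sigma/\pi)\sqrt{\log n}$ below the truncation point.*

**Proof.** Rescale and translate so that $\sigma=1/2$ and $l=\sqrt{l_*}$. Integrating the density along a horizontal ray shows that $|\overline H(w)|\le e^{2(\operatorname{Im}w)^2}$. The second part of the proof of Lemma 2 then applies with $G=v(\sqrt{l_*}\,\chi)e^{-U}$. It gives (3.9) with $2/p$ in place of $1/p$, and the upper bounds follow.

For the lower bounds, let $V$ be as in Lemma 3, let $b\le d$, and put $S(x)=V(x-b)$. Let $Z_1,Z_2$ be independent $N(0,1/4)$ variables. By the mean value property, $V'(x)=EV'(x+Z_1+iZ_2)$ for real $x$; the expectation converges absolutely by (3.11). Thus $-S'$ is a signed normal mixture with real mixing density $y\mapsto-EV'(y-b+iZ_2)$. The $L^1$ norm of this density is at most $\sqrt{2\pi}A/\eta$, which replaces (3.12).

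Take for $q$ the mixture whose mixing law is standard Cauchy centered at $l$, so that $q(x)\ge c/\{1+(x-l)^2\}$. Replace $g_{k_0}$ by a normal component centered far to the right. The rest of the proof of Lemma 3 is unchanged. It yields the numerator $V(d-b)-9J$, where now $J^2=\int_{l-b}^\infty V'(w)^2(1+w^2)\,dw$.

Hence (3.16) holds with $d$ and $l$ in place of $\sqrt d$ and $\sqrt l$. The proof of Theorem 1(ii) applies with $b=\min(d,0)$, and that of Theorem 2 with $b=d$. $\square$

We have not determined the exact power of $\log n$ outside the setting of Theorem 3, nor settled consistency in the window $r\to1$.
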